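\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\MinPts}{\textnormal{\texttt{MinPts}}}

\title{A short proof of consistency for density-based spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{05C80, 60B20, 62H30}
\keywords{Block model, latent geometry, almost exact recovery, spectral projection, DBSCAN}

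\begin{document}

\begin{abstract}
Avrachenkov, Sibemberg and Van Werde showed that the density-based spectral
algorithm DBSPEC recovers almost all community labels in the block latent-space
model. We give a short, self-contained proof of their theorem, under the same
assumptions and with the same freedom in the tuning parameters. The algorithm
depends on the graph only through one spectral projection, and a single matrix
identity determines the limit of this projection. No limit theorem for kernel
matrices, perturbation theorem or Perron--Frobenius theorem is invoked. The
tools are the spectral theorem, the law of large numbers and the matrix
Bernstein inequality.
\end{abstract}

\maketitle

\section{Introduction}

Two nodes of a network may be linked because they belong to the same community,
or merely because they are close in some unobserved space. When the second
effect is strong, the top eigenvectors of the adjacency matrix describe the
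space, and the communities show up further down the spectrum. For nodes spread
uniformly over a torus, this was made precise in \cite{ABD,AAHMS}.

Avrachenkov, Sibemberg and Van Werde \cite{ASW} treated general connected latent
spaces through their \emph{block latent-space model}. Their algorithm
\texttt{DBSPEC} embeds the nodes using all eigenvectors whose eigenvalues fall
in a given window, and then runs \texttt{DBSCAN} \cite{EKSX}. Their main result
\cite[Theorem~4.1]{ASW} is that almost all nodes are classified correctly if the
window contains one particular eigenvalue and the average degree is
superlogarithmic.

The proof in \cite{ASW}, which is the only one we know of, passes from an
integral operator to the conditional mean of the adjacency matrix, and from
there to the matrix itself. Both passages are made twice. For eigenvalues they
use a theorem of Koltchinskii and Gin\'e \cite{KG} and Weyl's inequality. This
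yields a spectral gap, after which eigenvectors are handled by an
empirical-process theorem of Koltchinskii \cite{Kol}, the Davis--Kahan theorem
\cite{DK}, and alignment by orthogonal matrices. A version of Jentzsch's theorem
separates the two communities, once a power of the kernel has been shown to be
positive. Six further lemmas then lead to the guarantee for \texttt{DBSCAN}.

The purpose of this paper is to prove the same theorem without those five
results. Let $M$ be the rescaled adjacency matrix and $B$ the window. Since
\texttt{DBSCAN} only looks at distances, all that matters is the spectral
projection $\mathbf 1_B(M)$. We factor it as
\[
  \mathbf 1_B(M)=h(M)\,M,\qquad h(t)=\mathbf 1_B(t)/t .
\]
The first factor is bounded wherever the eigenvalues of $M$ may lie. Hence the
second factor can be replaced by a finite-rank approximation
$\sum_{j\le r}\lambda_ju_ju_j^\T$. Each $u_j$ is nearly an eigenvector of $M$,
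so $h(M)$ nearly multiplies it by $h(\lambda_j)$, and what remains is
$\sum_{\lambda_j\in B}u_ju_j^\T$. There is no need to locate the eigenvalues of
$M$ first, to find a gap between them, or to align eigenvectors.

The rest of the argument also becomes shorter. The top eigenfunction of the
kernel has no zeros because its zero set is both open and closed. The algorithm
cannot merge the communities because every core point has an accurately embedded
neighbor.

\subsection*{Additional literature}
The model, the algorithm and the theorem are due to \cite{ASW}. From their proof
we keep the concentration step, the continuity of the eigenfunctions, and the
use of a set of good nodes together with a finite cover. Approximating a kernel
matrix by finitely many sampled eigenfunctions is the method of \cite{KG}.
Bernstein-type matrix inequalities were applied to adjacency matrices by
Oliveira \cite{Oli}, who also compared their eigenspaces with those of an
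integral operator, using perturbation theory. Other routes to spectral
convergence, under different hypotheses on the kernel, are found in
\cite{LBB,RBD,Dias}.

The remaining ingredients are classical as well. The factorization above is the
matrix form of the relation $\psi=M\psi/\lambda$ for an eigenvector. The
one-line estimate \eqref{eq:h} is a residual bound of the kind that underlies
\cite{DK}. Taking absolute values in a Rayleigh quotient is the usual first step
in Perron--Frobenius theory, and density-based clustering is commonly analyzed
by checking connectedness and separation, as in \cite{CD}. Our contribution is
the short route from these ingredients to the theorem.

\subsection*{Outline}
The model is recalled in Section~\ref{sec:model}. Section~\ref{sec:spec} states
the limit of the spectral projection, and Section~\ref{sec:alg} states the
clustering guarantee. They are proved in Sections~\ref{sec:proofprop}
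and~\ref{sec:proofthm}. The appendix justifies two side remarks, on sparser
graphs and on more than two clusters, which the main proof does not use.

\section{Model definition and assumptions}\label{sec:model}

Let $\mu$ be a probability measure on a compact set $\cX\subseteq\R^d$. Each
node $v\in\{1,\dots,n\}$ has a position and a label, $Z_v=(X_v,\sigma_v)$. These
pairs are independent with law $\bar\mu:=\mu\otimes\operatorname{Unif}\{1,2\}$.
For a symmetric measurable function $K:\cX\times\cX\to[0,1]$ and constants
$a,b\in[0,1]$, put
\[
  W\bigl((x,s),(x',s')\bigr):=K(x,x')P(s,s'),\qquad
  P:=\begin{pmatrix}a&b\\ b&a\end{pmatrix}.
\]
Let $\rho_n\in[0,1]$. In the \emph{block latent-space model}, the adjacency
matrix $A$ is symmetric with zero diagonal. Given $Z=(Z_1,\dots,Z_n)$, its
entries $A_{vw}$ with $v<w$ are independent Bernoulli variables with means
$\rho_nW(Z_v,Z_w)$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
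a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the
standard basis of $\R^n$. An event holds \emph{asymptotically almost surely}
(a.a.s.) if its probability tends to one.

\subsection{Assumptions}
The following are Assumptions 2.4--2.6 of \cite{ASW}, and they are in force
throughout. We abbreviate $K_x:=K(x,\cdot)$.

\begin{assumption}\label{ass:conn}
The space $\cX$ is connected, and $\operatorname{supp}\mu=\cX$.
\end{assumption}

\begin{assumption}\label{ass:cont}
The map $x\mapsto K_x$ from $\cX$ to $L^2(\mu)$ is continuous.
\end{assumption}

\begin{assumption}\label{ass:nontriv}
We have $a+b>0$, $a\ne b$, and $\int K_x\,d\mu>0$ for all $x\in\cX$.
\end{assumption}

\section{Limiting spectral properties}\label{sec:spec}

The formula $(\bbK f)(x):=\langle K_x,f\rangle$ defines a self-adjoint
Hilbert--Schmidt operator on $L^2(\mu)$. Let $\kappa_i$ be its nonzero
eigenvalues, listed with multiplicity, and let $\varphi_i$ be corresponding
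orthonormal eigenfunctions. We use the representatives
$\varphi_i(x)=\langle K_x,\varphi_i\rangle/\kappa_i$, which are continuous by
Assumption~\ref{ass:cont}.

By the spectral theorem, $K(x,x')=\sum_i\kappa_i\varphi_i(x)\varphi_i(x')$ in
$L^2(\mu\otimes\mu)$. Multiplying by
$P(s,s')=\frac{a+b}2+\frac{a-b}2(-1)^{s+s'}$ gives
\begin{equation}\label{eq:expansion}
  W(z,z')=\sum_j\lambda_jf_j(z)f_j(z')\qquad\text{in }L^2(\bar\mu\otimes\bar\mu),
\end{equation}
where $(\lambda_j,f_j(x,s))_{j\ge1}$ is a finite or infinite list of all the
pairs
\begin{equation}\label{eq:pairs}
  \Bigl(\frac{a+b}2\kappa_i,\ \varphi_i(x)\Bigr)\qquad\text{and}\qquad
  \Bigl(\frac{a-b}2\kappa_i,\ (-1)^s\varphi_i(x)\Bigr).
\end{equation}
The $f_j$ are continuous, bounded, and orthonormal in $L^2(\bar\mu)$.

Let $\nu:=\sum_j\delta_{\lambda_j}$. Call a Borel set $B\subseteq\R$
\emph{admissible} if $\nu(\partial B)=0$ and $0\notin\overline B$. In that case
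$m:=\nu(B)$ is finite, because $\sum_j\lambda_j^2<\infty$. Define
\[
  \Phi(z):=\bigl(f_j(z)\bigr)_{j:\lambda_j\in B}\in\R^m,\qquad
  u_j:=\frac1{\sqrt n}\bigl(f_j(Z_v)\bigr)_{v\le n}\in\R^n .
\]
Let $\Psi$ be the $n\times m$ matrix whose columns are the $u_j$ with
$\lambda_j\in B$, so that $\Psi^\T e_v=\Phi(Z_v)/\sqrt n$. Finally, set
\[
  M:=A/(n\rho_n),\qquad \Pi:=\mathbf 1_B(M).
\]
Thus $\Pi$ is the orthogonal projection onto the span of the eigenvectors of $M$
with eigenvalues in $B$.

\begin{proposition}\label{prop:proj}
If $B$ is admissible and $\rho_n=\omega(\ln(n)/n)$, then
$\|\Pi-\Psi\Psi^\T\|_F\to0$ in probability.
\end{proposition}

This statement takes the place of both \cite[Proposition~3.1]{ASW} and
\cite[Proposition~3.2]{ASW}.

\section{Spectral clustering algorithm}\label{sec:alg}

We recall the algorithm of \cite{ASW}, with the \texttt{DBSCAN} step of
\cite{EKSX} written out.

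\begin{algo}[\texttt{DBSPEC}]\label{alg}
The input consists of $A$, a set $\Lambda_n\subseteq\R$, and numbers
$\epsilon,\MinPts>0$. The output is a partition of $\{1,\dots,n\}$.
\begin{enumerate}
\item Take an orthonormal eigenbasis of $A$, and keep the vectors with
eigenvalues in $\Lambda_n$. Let $\hat V_v$ be the list of their $v$th
coordinates.
\item Call $v$ and $w$ \emph{neighbors} if $\|\hat V_v-\hat V_w\|\le\epsilon$,
allowing $v=w$. A \emph{core node} is a node with at least $\MinPts$ neighbors.
The \emph{core graph} is the graph on the core nodes in which neighbors are
joined.
\item Create one part for each connected component of the core graph. Any other
node joins the part of one of its core neighbors or, if it has none, a separate
noise part.
\end{enumerate}
\end{algo}

The choices in the last step will play no role. Let $\kappa_*$ be the largest
eigenvalue of $\bbK$. It is positive, since $\langle1,\bbK1\rangle>0$ by
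Assumption~\ref{ass:nontriv}.

\begin{theorem}[{\cite[Theorem 4.1 and Remark 4.2]{ASW}}]\label{thm:main}
Let $B$ be an admissible set containing $(a-b)\kappa_*/2$, let
$\rho_n=\omega(\ln(n)/n)$, and put $\Lambda_n:=\{n\rho_ny:y\in B\}$. There is a
constant $C_1>0$, and for each $c_1\in(0,C_1]$ a constant $C_2>0$, such that the
following holds for each $c_2\in(0,C_2]$. Asymptotically almost surely, for all
\[
  \epsilon\in[c_1/\sqrt n,\,C_1/\sqrt n]\qquad\text{and}\qquad
  \MinPts\in[c_2n,\,C_2n],
\]
the output of Algorithm~\ref{alg} has two distinct parts $\cC_1,\cC_2$ with
these properties:
\begin{enumerate}
\item[(a)] \textbf{Sizes.} Both have $n/2+o(n)$ nodes, and the other parts have
$o(n)$ nodes in total.
\item[(b)] \textbf{Labels.} For $s=1,2$, all but $o(n)$ nodes of $\cC_s$ have
label $s$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sparse}
The condition on $\rho_n$ is used only in \eqref{eq:noise} below. If the matrix
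Bernstein inequality is replaced there by the deeper bound of Bandeira and van
Handel \cite{BvH}, then $\rho_n=\omega(\sqrt{\ln n}/n)$ suffices. The same
substitution could be made in \cite{ASW}.
\end{remark}

\begin{remark}\label{rem:k}
The proof also handles $k$ labels with probabilities $q_1,\dots,q_k>0$ and a
symmetric matrix $P\in[0,1]^{k\times k}$ in which no row is a positive multiple
of another. The set $B$ should then contain $\tau\kappa_*$ for each nonzero
eigenvalue $\tau$ of $P\operatorname{diag}(q)$, and the $k$ large parts have
sizes $q_sn+o(n)$. In \cite[Remark~4.4]{ASW} the rows are only required to be
distinct. An example in the appendix shows that this weaker condition is not
enough.
\end{remark}

\section{Proof of Proposition \ref{prop:proj}}\label{sec:proofprop}

We use the matrix Bernstein inequality in the following form
\cite[Theorem~6.1.1]{Tropp}. If $S_1,\dots,S_N$ are independent, centered,
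symmetric $n\times n$ random matrices with $\|S_i\|\le1$ and
$\|\sum_i\E S_i^2\|\le\beta$, then
\begin{equation}\label{eq:bernstein}
  \E\Bigl\|\sum_iS_i\Bigr\|\le\sqrt{2\beta\ln(2n)}+\tfrac13\ln(2n).
\end{equation}

Let $W_r$ be the sum of the terms with $j\le r$ in \eqref{eq:expansion}, so that
$\alpha_r:=\|W-W_r\|_{L^2}\to0$ as $r\to\infty$. The matrix
$M_r:=\sum_{j\le r}\lambda_ju_ju_j^\T$ has entries $W_r(Z_v,Z_w)/n$.

\begin{lemma}\label{lem:trunc}
For every fixed $r$, we have $\limsup_{n\to\infty}\E\|M-M_r\|\le\alpha_r$.
\end{lemma}

\begin{proof}
Let $\bar M:=\E[M\mid Z]$. Conditionally on $Z$, apply \eqref{eq:bernstein} to
the matrices $(A_{vw}-\rho_nW(Z_v,Z_w))(e_ve_w^\T+e_we_v^\T)$ with $v<w$. The
sum of their expected squares is diagonal with entries in $[0,n\rho_n]$. Hence
\begin{equation}\label{eq:noise}
  \E\|M-\bar M\|\le\sqrt{\frac{2\ln(2n)}{n\rho_n}}+\frac{\ln(2n)}{3n\rho_n}\to0 .
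\end{equation}
The entries of $\bar M-M_r$ are $(W-W_r)(Z_v,Z_w)/n$ off the diagonal and
$-W_r(Z_v,Z_v)/n$ on it. Therefore
\[
  \bigl(\E\|\bar M-M_r\|\bigr)^2\le\E\|\bar M-M_r\|_F^2
  \le\alpha_r^2+\frac{\sup W_r^2}{n},
\]
and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proj}]
We have $\|u_j\|\le\sup|f_j|$, and the law of large numbers gives
\begin{equation}\label{eq:lln}
  \E|\langle u_i,u_j\rangle-\delta_{ij}|\to0\qquad\text{for all fixed }i,j.
\end{equation}
For $r\ge j$,
\[
  (M-\lambda_jI)u_j=(M-M_r)u_j
  +\sum_{i\le r}\lambda_i\bigl(\langle u_i,u_j\rangle-\delta_{ij}\bigr)u_i .
\]
Letting $n\to\infty$ and then $r\to\infty$, we obtain
$\E\|(M-\lambda_jI)u_j\|\to0$ from Lemma~\ref{lem:trunc} and \eqref{eq:lln}.

Put $h(t):=1/t$ for $t\in B$ and $h(t):=0$ otherwise. This function is bounded
because $0\notin\overline B$, and it is smooth near $\lambda_j$ because
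$\lambda_j\notin\partial B$. So there is a constant $L_j$ with
$|h(t)-h(\lambda_j)|\le L_j|t-\lambda_j|$ for \emph{all} real $t$. Expanding
$u_j$ in an orthonormal eigenbasis of $M$, we find that
\begin{equation}\label{eq:h}
  \E\bigl\|\bigl(h(M)-h(\lambda_j)I\bigr)u_j\bigr\|
  \le L_j\,\E\|(M-\lambda_jI)u_j\|\to0 .
\end{equation}

Now take $r$ so large that $\lambda_j\notin B$ for all $j>r$. Since
$th(t)=\mathbf 1_B(t)$, we have $\Pi=h(M)M$ and
$\Psi\Psi^\T=\sum_{j\le r}\lambda_jh(\lambda_j)u_ju_j^\T$. Subtracting,
\begin{equation}\label{eq:identity}
  \Pi-\Psi\Psi^\T=h(M)(M-M_r)
  +\sum_{j\le r}\lambda_j\bigl(h(M)-h(\lambda_j)I\bigr)u_ju_j^\T .
\end{equation}
By Lemma~\ref{lem:trunc} and \eqref{eq:h}, it follows that
$\limsup_n\E\|\Pi-\Psi\Psi^\T\|\le\alpha_r\sup|h|$. Letting $r\to\infty$ shows
that $\|\Pi-\Psi\Psi^\T\|\to0$ in probability.

Whenever $\|\Pi-\Psi\Psi^\T\|<1$, the rank of $\Pi$ is at most $m$. Otherwise
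its range would contain a unit vector $x$ with $\Psi^\T x=0$, and then
$(\Pi-\Psi\Psi^\T)x=x$. So a.a.s.\ the matrix $\Pi-\Psi\Psi^\T$ has rank at most
$2m$, and its Frobenius norm is at most $\sqrt{2m}$ times its operator norm.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofthm}

Assume the hypotheses of the theorem. We first show that $\Phi$ keeps the two
labels apart, and that it predicts the distances seen by the algorithm for
almost all nodes.

\subsection{Preliminaries}

\begin{lemma}\label{lem:sep}
There is a $\Delta>0$ such that $\|\Phi(x,1)-\Phi(y,2)\|\ge\Delta$ for all
$x,y\in\cX$.
\end{lemma}

\begin{proof}
Let $\varphi_*$ be one of the $\varphi_i$ with eigenvalue $\kappa_*$, and put
$g:=|\varphi_*|$. Since $K\ge0$, we have
$\langle g,\bbK g\rangle\ge\langle\varphi_*,\bbK\varphi_*\rangle=\kappa_*$. Thus
$g$ maximizes the Rayleigh quotient, and so $\bbK g=\kappa_*g$. This holds at
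every point, because both sides are continuous and $\mu$ has full support.
Applying $\bbK$ once more and using Fubini's theorem,
\[
  \kappa_*^2\,g(x)=\int_\cX\langle K_x,K_y\rangle\,g(y)\,d\mu(y)
  \qquad\text{for all }x\in\cX .
\]
Suppose that $g(x)=0$. The integrand is continuous and nonnegative, so it
vanishes for all $y$. But $\langle K_x,K_y\rangle$ is positive at $y=x$ by
Assumption~\ref{ass:nontriv}, and hence for all $y$ near $x$. So $g$ vanishes
near $x$. The zero set of $g$ is therefore open as well as closed. As $\cX$ is
connected and $g\not\equiv0$, this set is empty.

It follows that $\varphi_*$ has constant sign and that
$\Delta:=2\min_\cX|\varphi_*|>0$. Since $(a-b)\kappa_*/2\in B$, one coordinate
of $\Phi(x,s)$ is $(-1)^s\varphi_*(x)$. Hence
$\|\Phi(x,1)-\Phi(y,2)\|\ge|\varphi_*(x)+\varphi_*(y)|\ge\Delta$.
\end{proof}

Write $Y_v:=\Phi(Z_v)$ and $D(v,w):=\sqrt n\,\|\hat V_v-\hat V_w\|$.

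\begin{lemma}\label{lem:good}
For every $\eta>0$ there is a random set $\cI$ of nodes such that $\#\cI/n\to1$
in probability and, a.a.s.,
\begin{equation}\label{eq:good}
  \bigl|D(v,w)-\|Y_v-Y_w\|\bigr|\le\eta\qquad\text{for all }v,w\in\cI .
\end{equation}
\end{lemma}

\begin{proof}
Let $R:=\Pi-\Psi\Psi^\T$ and $\cI:=\{v:\sqrt n\|Re_v\|\le\eta/3\}$. The fraction
of nodes outside $\cI$ is at most $9\|R\|_F^2/\eta^2$, which tends to zero in
probability by Proposition~\ref{prop:proj}.

The vector $\hat V_v$ lists the coordinates of $\Pi e_v$ in an orthonormal basis
of the range of $\Pi$, so $D(v,w)=\sqrt n\,\|\Pi e_v-\Pi e_w\|$. Moreover,
$\sqrt n\,\Pi e_v=\Psi Y_v+\sqrt n\,Re_v$. For $v,w\in\cI$, the distance
$D(v,w)$ is thus within $2\eta/3$ of $\|\Psi(Y_v-Y_w)\|$. Since $\Phi$ is
bounded and $\Psi^\T\Psi\to I$ in probability by \eqref{eq:lln}, the latter is
a.a.s.\ within $\eta/3$ of $\|Y_v-Y_w\|$ for all $v,w$ at once.
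\end{proof}

\subsection{Proof of the consistency guarantee}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $C_1:=\Delta/4$ and fix $c_1\in(0,C_1]$. Cover each of the compact spaces
$\cX\times\{1\}$ and $\cX\times\{2\}$ by finitely many nonempty relatively open
subsets whose images under $\Phi$ have diameter at most $c_1/4$. Call these sets
$U_1,\dots,U_\ell$. Set $C_2:=\frac12\min_i\bar\mu(U_i)$, which is positive by
Assumption~\ref{ass:conn}, and fix $c_2\in(0,C_2]$.

Take $\cI$ from Lemma~\ref{lem:good} with $\eta=c_1/2$, call its members
\emph{good}, and let $G_i:=\{v\in\cI:Z_v\in U_i\}$. By that lemma and the law of
large numbers, a.a.s.\ we have \eqref{eq:good} together with
\begin{equation}\label{eq:counts}
  \min_i\#G_i\ge C_2n\qquad\text{and}\qquad n-\#\cI<c_2n .
\end{equation}
Work on this event, with any $\epsilon$ and $\MinPts$ in the stated ranges.

\smallskip
\emph{Good nodes with equal labels lie in one component of the core graph.}
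Suppose that $U_i\cap U_j\ne\emptyset$, and let $v\in G_i$ and $w\in G_j$. Then
$\|Y_v-Y_w\|\le c_1/2$, so $D(v,w)\le c_1$ by \eqref{eq:good}, and $v,w$ are
neighbors. Taking $i=j$ and using \eqref{eq:counts} shows that every good node
is a core node. As $\cX\times\{s\}$ is connected, any two of the sets covering
it are linked by a chain of such sets in which consecutive members intersect.
The corresponding sets $G_i$ are nonempty, and the claim follows.

\smallskip
\emph{Good nodes in one component of the core graph have equal labels.}
Let $v_0,\dots,v_p$ be a path in the core graph with good endpoints. By
\eqref{eq:counts}, fewer than $\MinPts$ nodes fail to be good. So each $v_i$ has
a good neighbor $w_i$, and we may take $w_0=v_0$ and $w_p=v_p$. The triangle
inequality gives $D(w_i,w_{i+1})\le3C_1$, and then \eqref{eq:good} gives
\[
  \|Y_{w_i}-Y_{w_{i+1}}\|\le3C_1+c_1/2<\Delta .
\]
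By Lemma~\ref{lem:sep}, all the $w_i$ have the same label.

\smallskip
The output therefore has distinct parts $\cC_1,\cC_2$ with
$\cC_s\cap\cI=\{v\in\cI:\sigma_v=s\}$. Since $\#\cI/n\to1$ and
$\#\{v:\sigma_v=s\}/n\to1/2$ in probability, this proves (a) and (b).
\end{proof}

\appendix

\section{Proofs for Remarks \ref{rem:sparse} and \ref{rem:k}}

\subsection{Sparser graphs}
Let $H$ be a symmetric $n\times n$ random matrix whose entries on and above the
diagonal are independent, centered, and at most one in absolute value. Suppose
that $\sum_w\E H_{vw}^2\le\beta$ for all $v$. By
\cite[Corollary~3.12 and Remark~3.13]{BvH}, there is a universal constant $C$
such that
\[
  \mathbb P\bigl(\|H\|\ge C\sqrt\beta+t\bigr)\le ne^{-t^2/C}
  \qquad\text{for all }t\ge0 .
\]
Integration gives $\E\|H\|=O(\sqrt\beta+\sqrt{\ln n})$. Applying this,
conditionally on $Z$, to $H=A-\E[A\mid Z]$ with $\beta=n\rho_n$ yields
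\[
  \E\|M-\bar M\|=O\Bigl(\frac1{\sqrt{n\rho_n}}+\frac{\sqrt{\ln n}}{n\rho_n}\Bigr).
\]
This tends to zero when $\rho_n=\omega(\sqrt{\ln n}/n)$, so it can replace
\eqref{eq:noise}.

\subsection{More than two clusters}
Write $P(s,s')=\sum_l\tau_lg_l(s)g_l(s')$, where the $\tau_l$ are the nonzero
eigenvalues of $P\operatorname{diag}(q)$ and the eigenvectors $g_l$ are
orthonormal in $L^2(q)$. Then \eqref{eq:expansion} holds for
$\bar\mu=\mu\otimes q$, with the pairs $(\tau_l\kappa_i,\,g_l(s)\varphi_i(x))$
in place of \eqref{eq:pairs}. Define $\nu$ and $\Phi$ from this expansion. Only
the last step of Lemma~\ref{lem:sep} needs a new argument.

If $\Phi(x,s)=\Phi(y,s')$, then $g_l(s)\varphi_*(x)=g_l(s')\varphi_*(y)$ for all
$l$, and hence $\varphi_*(x)P(s,\cdot)=\varphi_*(y)P(s',\cdot)$. Since
$\varphi_*(x)/\varphi_*(y)>0$, the hypothesis on the rows forces $s=s'$. The $k$
compact sets $\Phi(\cX\times\{s\})$ are therefore disjoint, and we let
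$\Delta>0$ be the least distance between two of them. The rest of the proof
applies with $k$ copies of $\cX$ instead of two.

To see that distinct rows do not suffice, take two equally likely labels and
$P(s,s')=\theta_s\theta_{s'}$ with $\theta=(1,1/2)$. Let $\mu$ be uniform on
$[1/4,1]$ and let $K(x,y)=xy$. The edge probabilities depend only on the
products $T_v:=\theta_{\sigma_v}X_v$. Asymptotically half of the nodes have
$T_v\in[1/4,1/2]$. Given $T_1,\dots,T_n$ and the graph, the labels of these
nodes are independent, and each equals $1$ with probability $1/3$. Every
algorithm thus misclassifies at least $n/6-o(n)$ nodes a.a.s. This matrix $P$
has unequal diagonal entries, so the example does not affect
Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{AAHMS}
L.~E. Allem, K.~Avrachenkov, C.~Hoppen, H.~Manjunath and L.~S. Sibemberg,
\emph{Multi-community spectral clustering for geometric graphs},
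arXiv:2508.00893 (2025).

\bibitem{ABD}
K.~Avrachenkov, A.~Bobu and M.~Dreveton,
\emph{Higher-order spectral clustering for geometric graphs},
J. Fourier Anal. Appl. \textbf{27} (2021), article 22.

\bibitem{ASW}
K.~Avrachenkov, L.~S. Sibemberg and A.~Van Werde,
\emph{Spectral graph clustering with inhomogeneous latent geometry},
arXiv:2608.11321 (2026).

\bibitem{BvH}
A.~S. Bandeira and R.~van Handel,
\emph{Sharp nonasymptotic bounds on the norm of random matrices with independent
entries}, Ann. Probab. \textbf{44} (2016), 2479--2506.

\bibitem{CD}
K.~Chaudhuri and S.~Dasgupta,
\emph{Rates of convergence for the cluster tree},
Advances in Neural Information Processing Systems \textbf{23} (2010).

\bibitem{DK}
C.~Davis and W.~M. Kahan,
\emph{The rotation of eigenvectors by a perturbation. III},
SIAM J. Numer. Anal. \textbf{7} (1970), 1--46.

\bibitem{Dias}
M.~Dias,
\emph{Spectral convergence of empirical integral operators with discontinuous
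kernels}, arXiv:2604.09355 (2026).

\bibitem{EKSX}
M.~Ester, H.-P. Kriegel, J.~Sander and X.~Xu,
\emph{A density-based algorithm for discovering clusters in large spatial
databases with noise}, Proc. Second International Conference on Knowledge
Discovery and Data Mining (1996), 226--231.

\bibitem{Kol}
V.~Koltchinskii,
\emph{Asymptotics of spectral projections of some random matrices approximating
integral operators}, High Dimensional Probability, Progr. Probab. \textbf{43},
Birkh\"auser (1998), 191--227.

\bibitem{KG}
V.~Koltchinskii and E.~Gin\'e,
\emph{Random matrix approximation of spectra of integral operators},
Bernoulli \textbf{6} (2000), 113--167.

\bibitem{LBB}
U.~von Luxburg, M.~Belkin and O.~Bousquet,
\emph{Consistency of spectral clustering},
Ann. Statist. \textbf{36} (2008), 555--586.

\bibitem{Oli}
R.~I. Oliveira,
\emph{Concentration of the adjacency matrix and of the Laplacian in random
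graphs with independent edges}, arXiv:0911.0600 (2009).

\bibitem{RBD}
L.~Rosasco, M.~Belkin and E.~De Vito,
\emph{On learning with integral operators},
J. Mach. Learn. Res. \textbf{11} (2010), 905--934.

\bibitem{Tropp}
J.~A. Tropp,
\emph{An introduction to matrix concentration inequalities},
Found. Trends Mach. Learn. \textbf{8} (2015), 1--230.

\end{thebibliography}

\end{document}
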